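\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\dconc}{d_{\rm conc}}
\newcommand{\dsob}{d_{\rm Sob}}
\newcommand{\dkf}{d_{\rm KF}}
\newcommand{\dv}{\vec d^{\,}}
\newcommand{\Lo}{\mathcal{L}{\it ip}_1}
\newcommand{\vd}[1]{\vec d^{\;#1}}
\DeclareMathOperator{\Sob}{Sob}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}

\title[Spectral convergence and powers]{Spectral convergence and the observable distance between powers}
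\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $Y$ be a closed Riemannian manifold or, more generally, a compact ${\rm RCD}(K,N)$ space. We prove that the Cartesian powers $X_j^n$ of closed Riemannian manifolds converge to $Y^n$ in Gromov's observable distance, uniformly in $n$, if and only if $X_j$ converges to $Y$ in this distance and all Laplace eigenvalues converge. No bound on the curvature, dimension or diameter of $X_j$ is assumed, and a version stated with transport plans holds for arbitrary metric measure spaces $X_j$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Concentration and spectral convergence are two ways of taking limits of spaces whose dimensions may diverge. The first is convergence in Gromov's observable distance $\dconc$, which compares $1$-Lipschitz functions \cite{Gmv,Shioya}. The second compares Laplacians \cite{Fukaya,KS}. Without a curvature bound, the first does not imply the second.

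We show that the difference between them is exactly uniformity under Cartesian powers. An \emph{mm-space} $X$ is a complete separable metric space $(X,d_X)$ with a Borel probability measure $m_X$. Its power $X^n$ carries the $l^2$-metric and the product measure. We write $0=\lambda_0(X)\le\lambda_1(X)\le\cdots$ for the min-max values of the Laplacian. In the following theorem one may take all spaces to be closed connected Riemannian manifolds with normalized volume.

\begin{thm}\label{thm:eigen}
Let $Y$ be a compact ${\rm RCD}(K,N)$ mm-space with $N<\infty$, and let $X_j$, $j=1,2,\dots$, be infinitesimally Hilbertian mm-spaces. The following are equivalent.
\begin{enumerate}
\item $\displaystyle\lim_{j\to\infty}\ \sup_{n\ge1}\dconc(X_j^n,Y^n)=0$.
\item $\dconc(X_j,Y)\to0$, and $\lambda_k(X_j)\to\lambda_k(Y)$ for every $k$.
\end{enumerate}
\end{thm}

When $Y$ is a point, (2) means $\lambda_1(X_j)\to\infty$. In that case $(2)\Rightarrow(1)$ is due to Gromov and Milman \cite{GM}. The converse is due to Gozlan, Roberto and Samson \cite{GRS}, who proved that dimension-free concentration is equivalent to the Poincar\'e inequality. Theorem \ref{thm:eigen} extends this equivalence to nontrivial limits, with the whole spectrum in place of the spectral gap. No finite number of eigenvalues is enough (Example \ref{ex:circle}).

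For a nontrivial limit, Kazukawa \cite{Kazukawa} proved that $\dconc(X_j,Y)\to0$ implies $\dconc(X_j^n,Y^n)\to0$ for each fixed $n$. Under a uniform lower Ricci bound on $X_j$, the stability of energies under concentration is due to Ozawa and Yokota \cite{OY}, and that of heat flows and eigenvalues to Gigli and Vincini \cite{GV}. In Theorem \ref{thm:eigen} a curvature bound is imposed only on the limit.

Our starting point is Nakajima's formula \cite{Nakajima}
\begin{equation}\label{eq:nakajima}
\dconc(X,Y)=\min_{\pi\in\Pi(m_X,m_Y)}\dconc^\pi(X,Y).
\end{equation}
Here $\Pi(m_X,m_Y)$ is the set of transport plans, and $\dconc^\pi$ is the Hausdorff distance, for the Ky Fan metric of $\pi$, between the sets of $1$-Lipschitz functions on $X$ and on $Y$. A plan $\pi$ has a power $\pi^n$, which is a plan between $X^n$ and $Y^n$. It also lets us compare Sobolev functions. Put
\[
\Sob(X):=\{f\in L^2(m_X)\mid\cE(f)\le1\},
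\]
where $\cE(f)=\int|\nabla f|^2\,dm_X$ is the Cheeger energy. Let $\dsob^\pi(X,Y)$ be the Hausdorff distance between $\Sob(X)$ and $\Sob(Y)$ in $L^2(\pi)$. Theorem \ref{thm:eigen} is a consequence of the next one.

\begin{thm}\label{thm:main}
Let $Y$ be as in Theorem \ref{thm:eigen}. Let $X_j$ be arbitrary mm-spaces, and let $\pi_j\in\Pi(m_{X_j},m_Y)$ satisfy $\dconc^{\pi_j}(X_j,Y)\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_n\dconc(X_j^n,Y^n)\to0$.
\item[(b)] $\sup_n\dconc^{\pi_j^n}(X_j^n,Y^n)\to0$.
\item[(c)] $\dsob^{\pi_j}(X_j,Y)\to0$.
\end{enumerate}
\end{thm}

Thus, if any plans make the powers converge uniformly, then so do the powers of the optimal plans in \eqref{eq:nakajima}.

The proof has three parts. In Section \ref{sec:lift} we show that concentration alone lifts the $1$-Lipschitz functions of $Y^n$ to $X_j^n$, uniformly in $n$. The difficulty is that the errors of the $n$ coordinates must not add up, although a typical point has a positive fraction of its coordinates in the exceptional set of $\pi_j$. We use a nonlinear corrector, suggested by the two-scale expansions of homogenization theory. In Section \ref{sec:proj} we go from $X_j^n$ to $Y^n$, by deriving from (c) an estimate of Bakry--\'Emery type between two different spaces. In Section \ref{sec:nec} we prove that (a) implies (c). As in \cite{GRS}, we test on the sums $n^{-1/2}\sum_if(x_i)$. An optimal plan between the powers might match such a sum with a function of quite another kind, and we deal with this by a rigidity property of plans from $Y^n$ to itself.

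Section \ref{sec:app} contains the proof of Theorem \ref{thm:eigen}. It also shows that the maps $X\mapsto X^n$ are equicontinuous on spaces with Ricci curvature bounded below and with bounded dimension and diameter. Our arguments give no rate of convergence, and we do not know how far the assumption on $Y$ can be weakened.

\section{Preliminaries}

Given a plan $\pi$, we regard functions on either factor as functions on the product. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to $L^2$ of the probability measure at hand. Open balls are written $B_r(x)$.

\subsection{Observable distance and energy}

\begin{dfn}[One-sided observable distance]
Let $\Lo(X)$ be the set of $1$-Lipschitz functions on $X$. For a plan $\pi$ between $m_X$ and $m_Y$, put
\begin{align*}
\dkf^\pi(f,g)&:=\inf\{\ep\ge0\mid\pi(|f-g|>\ep)\le\ep\},\\
\vd\pi(Y,X)&:=\sup_{g\in\Lo(Y)}\ \inf_{f\in\Lo(X)}\dkf^\pi(f,g).
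\end{align*}
Then $\dconc^\pi(X,Y)=\max\{\vd\pi(Y,X),\vd\pi(X,Y)\}$.
\end{dfn}

Chebyshev's inequality gives $\dkf^\pi(f,g)\le\|f-g\|^{2/3}$. Suppose that $\vd\pi(Y,X)<\ep$ and that $g$ is a $\Lambda$-Lipschitz function from $Y$ to a closed interval $I$. Scaling and truncating, we find a $\Lambda$-Lipschitz function $f\colon X\to I$ with $\pi(|f-g|>\Lambda\ep)\le\ep$. We call $f$ a \emph{lift} of $g$.

\begin{lem}\label{lem:ext}
Let $F\in L^2(m_X)$ be Borel, $0<\delta<1$ and $\Lambda:=(1+\delta)^5$. Let $\Omega\subset X\times Y$ satisfy $\pi(\Omega)\ge1-\delta$. Assume that
\begin{equation}\label{eq:almost}
F(x')-F(x)\le\Lambda d_X(x,x')+2\delta
\end{equation}
whenever $(x,y),(x',y')\in\Omega$ and $d_X(x,x')\le2\delta^{-1/2}$. Then $F$ is within Ky Fan distance $(33+\|F\|^2)\sqrt\delta$ of $\Lo(X)$.
\end{lem}
\begin{proof}
The set $\Omega_0:=\Omega\cap\{|F|\le\delta^{-1/2}\}$ has measure at least $1-\delta-\delta\|F\|^2$, and we may assume that it is nonempty. On $\Omega_0$, \eqref{eq:almost} holds for all pairs. Hence the $\Lambda$-Lipschitz function
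\[
\tilde F(x):=\inf_{(x',y')\in\Omega_0}\{F(x')+\Lambda d_X(x,x')\}
\]
satisfies $|\tilde F-F|\le2\delta$ there. Since $\Lambda\le1+31\delta$, we get $|\tilde F/\Lambda-F|\le33\sqrt\delta$ on $\Omega_0$.
\end{proof}

\begin{dfn}[Cheeger energy]
For a Lipschitz function $f$, put $\lip f(x):=\lim_{r\to0}\Lip(f|_{B_r(x)})$. The \emph{Cheeger energy} $\cE$ is the lower semicontinuous envelope in $L^2(m_X)$ of the functional $\|\lip f\|^2$ on bounded Lipschitz functions. Its domain is $W^{1,2}(X)$. The space $X$ is \emph{infinitesimally Hilbertian} if $\cE$ is a quadratic form. In that case $\lambda_k(X)$ is the infimum of $\sup_{f\in V\setminus\{0\}}\cE(f)/\|f\|^2$ over the $(k+1)$-dimensional subspaces $V$ of $L^2(m_X)$, with $\inf\emptyset=\infty$.
\end{dfn}

We have $\cE(f)=\int|\nabla f|^2\,dm_X$, where $|\nabla f|$ is the minimal weak upper gradient, and $|\nabla f|\le\lip f$ a.e.\ for Lipschitz $f$. The set $\Sob(X)$ is the $L^2$-closure of
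\[
\Sob_0(X):=\{f\text{ bounded and Lipschitz}\mid\|\lip f\|\le1\}.
\]

Let $X$ be infinitesimally Hilbertian with $\lambda_1(X)>0$. Let $T_X$ be the inverse of the nonnegative Laplacian on the mean-zero functions of $X$, extended by zero on their orthogonal complement in $L^2(\pi)$. Its max-min values are $1/\lambda_k(X)$, $k\ge1$. The mean-zero part of $\Sob(X)$ has support function $h\mapsto\langle T_Xh,h\rangle^{1/2}$. For two such spaces we therefore have
\begin{equation}\label{eq:support}
\sup_{f\in\Sob(X)}\dist(f,\Sob(Y))=\sup_{\|h\|\le1}\bigl\{\langle T_Xh,h\rangle^{1/2}-\langle T_Yh,h\rangle^{1/2}\bigr\}.
\end{equation}

\subsection{The limit space and its powers}

From now on $Y$ is a fixed compact ${\rm RCD}(K,N)$ space with $N<\infty$, whose measure $m:=m_Y$ has full support. We write $\lambda_k:=\lambda_k(Y)$, $P_t$ for the heat semigroup, and $e_0=1,e_1,\dots$ for an orthonormal basis of eigenfunctions. The one-point space is allowed, with $1/\lambda_k=0$ for $k\ge1$. We use only the following known properties of $Y$, which are classical for closed manifolds.

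\begin{enumerate}
\item[(Y1)] $Y$ is geodesic, $\lambda_1>0$ and $\lambda_k\to\infty$. For $t>0$ we have $\sum_ke^{-t\lambda_k}(\sup|e_k|+\Lip e_k)^2<\infty$, and the heat kernel $p_t(y,z)=\sum_ke^{-t\lambda_k}e_k(y)e_k(z)$ is positive \cite{JLZ,AHPT}.
\item[(Y2)] For $g\in W^{1,2}(Y)$ we have $(\lip P_tg)^2\le e^{-2Kt}P_t(|\nabla g|^2)$ everywhere \cite{AGS1}.
\item[(Y3)] The Cheeger energy of $Y^n$ is the product Dirichlet form, and $|\nabla G|^2=\sum_i|\nabla_iG|^2$ a.e.\ \cite{AGS1,AGS2}. In particular the tensor products of the $e_k$ form an eigenbasis, and $\lambda_1(Y^n)=\lambda_1$.
\item[(Y4)] The spaces $Y^n$ satisfy a logarithmic Sobolev inequality with a constant independent of $n$. This follows from the boundedness of $p_t$, the spectral gap and tensorization \cite[Chapter 5]{BGL}. Hence the functions $G^2$, where $G\in\Sob(Y^n)$, $\int G\,dm^n=0$ and $n\ge1$, are uniformly integrable.
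\end{enumerate}

The subscript $i$ in $\nabla_i$ or $\lip_i$ means that only the $i$-th variable moves. We record three elementary facts on products. First, if $H$ is a polynomial in the functions $e_k(y_i)$, then linearizing the polynomial at a point gives
\begin{equation}\label{eq:poly}
(\lip H)^2\le\sum_i(\lip_iH)^2.
\end{equation}
Second, commuting self-adjoint operators $0\le M_i\le1$ satisfy
\begin{equation}\label{eq:subadd}
1-M_1\cdots M_n\le\sum_i(1-M_i).
\end{equation}
Third, let $\rho_i\ge c>0$ and $\rho_i'$ be probability densities on $Y$, with tensor products $\rho$ and $\rho'$. Then
\begin{equation}\label{eq:chi}
\int\Bigl(\frac{\rho'}\rho\Bigr)^2\rho\,dm^n=\prod_i\Bigl(1+\int\frac{(\rho_i'-\rho_i)^2}{\rho_i}\,dm\Bigr)\le\exp\Bigl(\frac1c\sum_i\|\rho_i'-\rho_i\|^2\Bigr).
\end{equation}

\section{Sobolev functions via transport plans}

This section shows that a plan which lifts Lipschitz functions also lifts Sobolev functions. For a fixed limit space this is essentially the $\Gamma$-limsup inequality of \cite{GV}. We need it uniformly in the power.

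\begin{prop}\label{prop:limsup}
Let $n_j\ge1$ be integers, $X_j$ mm-spaces, and $\sigma_j$ plans between $m_{X_j}$ and $m^{n_j}$. If $\vd{\sigma_j}(Y^{n_j},X_j)\to0$, then
\[
\sup_{G\in\Sob(Y^{n_j})}\dist(G,\Sob(X_j))\to0.
\]
\end{prop}

We first replace the heat semigroup by an operator of finite rank.

\begin{lem}\label{lem:Q}
For $0<\delta<1$ there are $t>0$, $\ell$ and $C$ with the following properties. The kernel
\[
q_y(z):=\sum_{k=0}^\ell e^{-t\lambda_k}e_k(y)e_k(z)
\]
is positive. Put $Qg(y):=\langle g,q_y\rangle$ and $Q_n:=Q^{\otimes n}$. For all $n$, all $G\in W^{1,2}(Y^n)$ and all bounded Borel functions $\Phi$ on $Y^n$,
\begin{gather}
(\lip Q_nG)^2\le(1+\delta)^2Q_n(|\nabla G|^2),\label{eq:Qgrad}\\
\|G-Q_nG\|^2\le\|G\|^2-\|Q_nG\|^2\le\delta^2\cE(G),\label{eq:Qclose}\\
\Lip(Q_n\Phi)\le C\sup|\Phi|.\label{eq:Qlip}
\end{gather}
\end{lem}
\begin{proof}
Fix $t$ with $e^{-Kt}<1+\delta$ and $2t\le\delta^2$. By (Y1), as $\ell\to\infty$ we have $q/p_t\to1$ uniformly and $\Lip(P_tg-Qg)\le o(1)\cE(g)^{1/2}$. Moreover $\cE(g)\le P_t(|\nabla g|^2)/\min p_t$ pointwise. So for large $\ell$ the kernel is positive, and (Y2) gives \eqref{eq:Qgrad} for $n=1$. In its $i$-th variable, $Q_nG$ is an average of functions $Qg$, where $g$ is a slice of $G$. Jensen's inequality thus gives $(\lip_iQ_nG)^2\le(1+\delta)^2Q_n(|\nabla_iG|^2)$. Summing and using \eqref{eq:poly}, we obtain \eqref{eq:Qgrad}.

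The first inequality of \eqref{eq:Qclose} holds because $0\le Q_n\le1$. For $n=1$ the second follows from the eigenfunction expansion once $\lambda_{\ell+1}\ge\delta^{-2}$. It extends to all $n$ by \eqref{eq:subadd}.

The map $y\mapsto q_y\in L^2(m)$ is Lipschitz. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, there is $C$ independent of $n$ such that
\[
|Q_n\Phi(y')-Q_n\Phi(y)|\le\bigl(e^{C^2d(y,y')^2}-1\bigr)^{1/2}\sup|\Phi|.
\]
This gives \eqref{eq:Qlip}, since $Y^n$ is geodesic.
\end{proof}

Note that $Q_n$ is a Markov operator and does not increase $\cE$. The next lemma lifts a variable bound on the gradient.

\begin{lem}\label{lem:lift}
For $M\ge1$ and $0<\delta<1$ there are $L,r>0$, depending only on $M$ and $\delta$, with the following property. Let $Z$ be a geodesic mm-space. Let $H\colon Z\to[-M,M]$ and $b\colon Z\to[0,M]$ be $M$-Lipschitz with $\lip H\le b$. Let $X$ be an mm-space, and let $\pi\in\Pi(m_X,m_Z)$ satisfy $\vd\pi(Z,X)<\ep\le r$.

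Then there are an $L$-Lipschitz function $U\colon X\to[-M,M]$ and a Borel set $S$ with $\pi(S)\ge1-L\ep$ such that, for $(x,z)\in S$,
\[
|U(x)-H(z)|\le L\ep\quad\text{and}\quad\Lip(U|_{B_r(x)})\le b(z)+\delta.
\]
\end{lem}
\begin{proof}
Put $\Theta:=(H,b)$ and $\kappa:=\delta^2/(20M)$. Give the rectangle $[-M,M]\times[0,M]$ the maximum norm. Take a finite Lipschitz partition of unity $\{\chi_\alpha\}$ on it, with $\chi_\alpha$ supported within distance $\kappa$ of a point $\theta_\alpha=(a_\alpha,b_\alpha)$ of the rectangle. Put $Z_\alpha:=\{|\Theta-\theta_\alpha|\le2\kappa\}$. If $z,z'\in Z_\alpha$ are at distance $d$, then
\[
|H(z)-H(z')|\le\min\{4\kappa,\ (b_\alpha+2\kappa)d+Md^2/2\}\le(b_\alpha+\delta/2)d.
\]
The second entry of the minimum comes from integrating $b$ along a geodesic. We use it when $d<8\kappa/\delta$, and the first entry otherwise. Hence $H|_{Z_\alpha}$ extends to a $(b_\alpha+\delta/2)$-Lipschitz function $H_\alpha\colon Z\to[-M,M]$.

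Let $H_\alpha'$ be a lift of $H_\alpha$, and let $\Theta'$ consist of lifts of $H$ and $b$. Let $S$ be the set on which all these lifts have error at most $(M+1)\ep$. Put $\chi_\alpha':=\chi_\alpha\circ\Theta'$ and $U:=\sum_\alpha\chi_\alpha'H_\alpha'$. The bounds on $\pi(S)$ and $\Lip U$ are clear.

Take $(x,z)\in S$ and $x',x''\in B_r(x)$. Suppose that $\chi_\alpha'$ is nonzero at $x'$ or at $x''$. If $(2M+1)r\le\kappa$, then $z\in Z_\alpha$. Thus $H_\alpha(z)=H(z)$ and $b_\alpha\le b(z)+2\kappa$. In particular $|U(x)-H(z)|\le(M+1)\ep$. Also $|H_\alpha'(x')-H(z)|\le2(M+1)r$. In the identity
\begin{align*}
U(x'')-U(x')={}&\sum_\alpha\chi_\alpha'(x'')\bigl(H_\alpha'(x'')-H_\alpha'(x')\bigr)\\
&+\sum_\alpha\bigl(\chi_\alpha'(x'')-\chi_\alpha'(x')\bigr)\bigl(H_\alpha'(x')-H(z)\bigr),
\end{align*}
the right side is therefore at most
\[
\Bigl(b(z)+2\kappa+\frac\delta2+2M(M+1)r\sum_\alpha\Lip\chi_\alpha\Bigr)d_X(x',x'').
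\]
It remains to take $r$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limsup}]
Fix $\delta$ and take $Q$ from Lemma \ref{lem:Q}. Let $n=n_j$ and $G\in\Sob(Y^n)$. We may assume that $G$ has mean zero, so $\|G\|\le\lambda_1^{-1/2}$. By (Y4), the truncation $\bar G$ of $G$ at some level independent of $n$ and $G$ satisfies $\|G-\bar G\|\le\delta$. Put
\[
G_1:=Q_n\bar G,\qquad H:=Q_nG_1,\qquad b:=(1+\delta)\bigl(Q_n(|\nabla G_1|^2)+\delta^2\bigr)^{1/2}.
\]
By \eqref{eq:Qgrad}, $\lip H\le b$. Applying \eqref{eq:Qlip} to $\bar G$, $G_1$ and $|\nabla G_1|^2$, we see that $H$ and $b$ satisfy the assumptions of Lemma \ref{lem:lift} with $M$ independent of $n$ and $G$. Moreover $\|H-G\|\le3\delta$ and $\|b\|\le1+3\delta$.

For large $j$, independently of $G$, the lemma gives $U$ with $\|U-H\|\le\delta$ and $\|\lip U\|\le1+5\delta$. Then $U/(1+5\delta)$ belongs to $\Sob(X_j)$ and is within $4\delta+5\delta\lambda_1^{-1/2}$ of $G$.
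\end{proof}

\section{Lifting observables via product plans}\label{sec:lift}

One half of the observable distance between the powers needs no spectral assumption.

\begin{thm}\label{thm:up}
If $\vd{\pi_j}(Y,X_j)\to0$, then $\sup_n\vd{\pi_j^n}(Y^n,X_j^n)\to0$.
\end{thm}

Fix $0<\delta<1$ and take $Q$ from Lemma \ref{lem:Q}. In this section $X=X_j$ and $\pi=\pi_j$. Constants $C,L,r$ depend only on $Y$ and $\delta$. The symbol $o(1)$ denotes a quantity that tends to zero as $j\to\infty$, uniformly in everything but $\delta$.

Let $E$ be the span of $e_1,\dots,e_\ell$, and put $c:=\frac12\min q$. For $\psi\in E$ and a probability density $\rho\ge c$, define
\[
[\psi]_\rho:=\Bigl(\int|\nabla\psi|^2\rho\,dm\Bigr)^{1/2}.
\]
These are norms on $E$, and
\begin{equation}\label{eq:norms}
(c\lambda_1)^{1/2}\|\psi\|\le[\psi]_\rho\le C\|\psi\|.
\end{equation}

Triangulate $E$ by finitely many simplicial cones with unit generators $\psi_\alpha$. Expanding $\psi$ in the generators of a cone that contains it gives $\psi=\sum_\alpha\gamma_\alpha(\psi)\psi_\alpha$. The functions $\gamma_\alpha$ are nonnegative and Lipschitz, and $\gamma_\alpha(0)=0$. If the cones are narrow, then $\psi/\sum_\alpha\gamma_\alpha(\psi)$ is close to each generator that occurs. By \eqref{eq:norms} we can thus arrange that
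\begin{equation}\label{eq:fan}
\sum_\alpha\gamma_\alpha(\psi)[\psi_\alpha]_\rho\le(1+\delta)[\psi]_\rho
\end{equation}
for all $\psi$ and $\rho$ as above.

The next lemma assigns to each $x\in X$ a density $\rho_x$ on $Y$. The assignment has almost the right Lipschitz constant after a small corrector $w$ is subtracted.

\begin{lem}\label{lem:corrector}
For large $j$ there are a Borel set $S\subset X\times Y$, a Lipschitz map $X\ni x\mapsto\rho_x\in1+E$ and bounded Lipschitz functions $w_\alpha$ on $X$ with the following properties. Put $\beta:=1-1_S$ and $w(x,\psi):=\sum_\alpha\gamma_\alpha(\psi)w_\alpha(x)$.
\begin{enumerate}
\item $\rho_x\ge c$, $\int\rho_x\,dm_X(x)=1$ and $\int\|\rho_x-q_y\|^2\,d\pi=o(1)$.
\item $\pi(S)=1-o(1)$, $\int w_\alpha\,dm_X=0$ and $\|w_\alpha\|=o(1)$.
\item Let $\omega=(x,y)$, $\omega'=(x',y')$ and $d=d_X(x,x')$. There is an $Ld$-Lipschitz path $(\rho_s)_{s\in[0,1]}$ in $1+E$ from $\rho_x$ to $\rho_{x'}$ with $\rho_s\ge c$ such that, for a.e.\ $s$ and all $\psi\in E$,
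\begin{equation}\label{eq:path}
\begin{split}
\langle\psi,\dot\rho_s\rangle\le{}&w(x',\psi)-w(x,\psi)+(1+\delta)^4d\,[\psi]_{\rho_s}\\
&+Ld\,\|\psi\|\bigl(\beta(\omega)+\beta(\omega')\bigr).
\end{split}
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Lift the functions $d_Y(a,\cdot)$, where $a$ runs over a finite net of $Y$ whose mesh tends to zero slowly with $j$. This gives a set $S$ with $\pi(S)=1-o(1)$ such that
\begin{equation}\label{eq:coarse}
d_Y(y,y')\le d_X(x,x')+o(1)\quad\text{for }(x,y),(x',y')\in S.
\end{equation}
Below we remove finitely many further sets of measure $o(1)$ from $S$.

Lift the $\ell$ coordinates of the map $y\mapsto q_y\in1+E$, and compose with the nearest point projection onto the convex hull of $\{q_y\mid y\in Y\}$. The resulting map is bounded and $C$-Lipschitz, and it differs from $q_y$ by $o(1)$ on $S$. Its mean is $1+o(1)$, because $\int q_y\,dm(y)=1$. Subtracting this error we get $\rho_x$. Since all norms on $E$ are equivalent, (1) holds for large $j$, and $\sup|\rho_x-q_y|=o(1)$ for $(x,y)\in S$.

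Apply Lemma \ref{lem:lift} to $H=Q\psi_\alpha$ and $b(y)=(1+\delta)[\psi_\alpha]_{q_y}$, with $\delta\min\{1,(c\lambda_1)^{1/2}\}$ in place of $\delta$. This is allowed by \eqref{eq:Qgrad} and \eqref{eq:norms}. We obtain $r>0$ and uniformly bounded $C$-Lipschitz functions $U_\alpha$ such that, for $(x,y)\in S$,
\begin{equation}\label{eq:U}
|U_\alpha(x)-Q\psi_\alpha(y)|=o(1),\qquad\Lip(U_\alpha|_{B_r(x)})\le(1+\delta)^2[\psi_\alpha]_{q_y}.
\end{equation}
Let $w_\alpha$ be the function $\langle\psi_\alpha,\rho_x\rangle-U_\alpha(x)$ minus its mean. It is uniformly bounded and is $o(1)$ on $S$, so (2) holds. By construction,
\begin{equation}\label{eq:identity}
\langle\psi,\rho_{x'}-\rho_x\rangle=w(x',\psi)-w(x,\psi)+\sum_\alpha\gamma_\alpha(\psi)\bigl(U_\alpha(x')-U_\alpha(x)\bigr).
\end{equation}

We prove (3) in three cases. If $\omega\notin S$ or $\omega'\notin S$, take the segment $\rho_s=(1-s)\rho_x+s\rho_{x'}$. The sum in \eqref{eq:identity} is at most $Ld\|\psi\|$, which gives \eqref{eq:path}.

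If $\omega,\omega'\in S$ and $d<r$, take the segment again. By \eqref{eq:U} and \eqref{eq:fan}, the sum is at most $(1+\delta)^3d\,[\psi]_{q_y}$. Also $\sup|\rho_s-q_y|\le Cr+o(1)$. Decreasing $r$, we may assume that $q_y\le(1+\delta)\rho_s$, and \eqref{eq:path} follows.

If $\omega,\omega'\in S$ and $d\ge r$, let $y_s$ be a constant speed minimal geodesic from $y$ to $y'$, and put
\[
\rho_s:=q_{y_s}+(1-s)(\rho_x-q_y)+s(\rho_{x'}-q_{y'}).
\]
Then $\sup|\rho_s-q_{y_s}|=o(1)$. By \eqref{eq:coarse} and \eqref{eq:Qgrad}, we have $\|\dot\rho_s\|\le Cd+o(1)$ and
\[
\langle\psi,\dot\rho_s\rangle\le(1+\delta)(d+o(1))[\psi]_{q_{y_s}}+o(1)\|\psi\|.
\]
Both $w(x,\psi)$ and $w(x',\psi)$ are $o(1)\|\psi\|$. Since $d\ge r$, all the errors are $o(1)d\,[\psi]_{\rho_s}$, and \eqref{eq:path} holds for large $j$.
\end{proof}

Define $B\colon L^2(m)\to L^2(\pi)$ by $Bg(x,y):=\langle g,\rho_x\rangle$. We also regard $Q$ as an operator into $L^2(\pi)$.

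\begin{lem}\label{lem:tensor}
In operator norm, $\sup_n\|B^{\otimes n}-Q_n\|=o(1)$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:corrector} (1), $\|B-Q\|=o(1)$, and both operators fix the constants and preserve mean zero. Fix $\theta$ with $e^{-t\lambda_1}<\theta<1$. For large $j$ both have norm at most $\theta$ on mean-zero functions. Split every factor into constants and mean-zero functions. Both tensor powers are block diagonal for the resulting orthogonal decompositions. On a block with $k$ mean-zero factors, their difference has norm at most $k\theta^{k-1}\|B-Q\|$, and $k\theta^{k-1}$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $G\in\Lo(Y^n)$. We may assume that it has mean zero. Put $H:=Q_nG$, so that $|\nabla H|\le1+\delta$. For $x\in X^n$ put
\[
\rho_x:=\rho_{x_1}\otimes\dots\otimes\rho_{x_n},\qquad F(x):=\int H\rho_x\,dm^n=B^{\otimes n}H(x).
\]
By \eqref{eq:Qclose} and Lemma \ref{lem:tensor},
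\begin{equation}\label{eq:FG}
\|F-G\|\le2\delta+o(1).
\end{equation}
We shall verify the assumption of Lemma \ref{lem:ext} for $F$.

Let $D_i$ be the identity minus the integration in the $i$-th variable of $Y^n$. On a block with $k$ mean-zero factors, $\sum_iD_i$ is multiplication by $k$, and $Q_n$ has norm at most $\theta^k$. Hence
\begin{equation}\label{eq:DD}
\sum_{i,l=1}^n\|D_iD_lH\|^2\le\Bigl(\sup_kk^2\theta^{2k}\Bigr)\|G\|^2\le C.
\end{equation}
For $z\in Y^n$, let $h_i(z)\in E$ be $D_iH$ as a function of the $i$-th variable, the other variables being those of $z$. It does not depend on $z_i$. For $\omega=(x,y)\in X^n\times Y^n$, with $\omega_i=(x_i,y_i)$, put
\begin{gather*}
W(\omega,z):=\sum_iw(x_i,h_i(z)),\qquad V(\omega,z):=\Bigl(\sum_i\beta(\omega_i)\|h_i(z)\|^2\Bigr)^{1/2},\\
\Xi(\omega):=\Bigl(\int\bigl(W(\omega,z)^2+V(\omega,z)^2\bigr)\rho_x(z)\,dm^n(z)\Bigr)^{1/2}.
\end{gather*}

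We claim that
\begin{equation}\label{eq:Xi}
\|\Xi\|=o(1).
\end{equation}
Let $\mathbb E$ be the expectation for $\rho_x(z)\,dm^n(z)\,d\pi^n(\omega)$. Under this measure the triples $(x_i,y_i,z_i)$ are independent, and $z_i$ has law $m$. Thus $\mathbb EV^2=(1-\pi(S))\sum_i\|D_iH\|^2=o(1)$.

To estimate $W$, fix $\alpha$ and put $a_i:=\gamma_\alpha(h_i(z))$. The variable $w_\alpha(x_i)$ has mean zero, and $a_i$ is independent of the $i$-th triple. So for $i\ne l$,
\[
\mathbb E\bigl[w_\alpha(x_i)a_i\cdot w_\alpha(x_l)a_l\bigr]=\mathbb E\bigl[w_\alpha(x_i)D_la_i\cdot w_\alpha(x_l)D_ia_l\bigr]\le\|w_\alpha\|^2\|D_la_i\|\,\|D_ia_l\|.
\]
A Lipschitz map increases a variance at most by the square of its Lipschitz constant, so $\|D_la_i\|\le C\|D_lD_iH\|$. Also $\|a_i\|\le C\|D_iH\|$. By \eqref{eq:DD},
\[
\mathbb E\Bigl(\sum_iw_\alpha(x_i)a_i\Bigr)^2\le C\|w_\alpha\|^2=o(1).
\]
The number of indices $\alpha$ does not depend on $j$ or $n$, so \eqref{eq:Xi} is proved.

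Now take $\omega,\omega'$ with $d:=d_{X^n}(x,x')\le2\delta^{-1/2}$, and put $d_i:=d_X(x_i,x_i')$. Let $\rho_{i,s}$ be the path of Lemma \ref{lem:corrector} (3) for $\omega_i,\omega_i'$, and let $\rho_s:=\bigotimes_i\rho_{i,s}$. Since $\dot\rho_{i,s}$ has mean zero,
\[
F(x')-F(x)=\int_0^1\!\!\int\sum_i\langle h_i(z),\dot\rho_{i,s}\rangle\,\rho_s(z)\,dm^n(z)\,ds.
\]
Insert \eqref{eq:path}. For the main term, the Cauchy--Schwarz inequality and (Y3) give
\[
\sum_id_i\int[h_i(z)]_{\rho_{i,s}}\rho_s\,dm^n\le d\Bigl(\int|\nabla H|^2\rho_s\,dm^n\Bigr)^{1/2}\le(1+\delta)d.
\]
The sum of the other terms is at most
\[
|W(\omega,z)|+Ld\,V(\omega,z)+|W(\omega',z)|+Ld\,V(\omega',z).
\]
We have $\sum_i\|\rho_{i,s}-\rho_{x_i}\|^2\le L^2d^2\le4L^2/\delta$. By \eqref{eq:chi}, every Borel function $\Phi$ satisfies $\int|\Phi|\rho_s\,dm^n\le C(\int\Phi^2\rho_x\,dm^n)^{1/2}$. The same holds with $x'$ in place of $x$. We conclude that
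\[
F(x')-F(x)\le(1+\delta)^5d+C\bigl(\Xi(\omega)+\Xi(\omega')\bigr).
\]

By \eqref{eq:Xi}, the set $\Omega:=\{C\,\Xi\le\delta\}$ has measure at least $1-\delta$ for large $j$, independently of $n$ and $G$. Lemma \ref{lem:ext} and \eqref{eq:FG} now give
\[
\limsup_{j\to\infty}\ \sup_n\vd{\pi_j^n}(Y^n,X_j^n)\le\bigl(33+(\lambda_1^{-1/2}+2)^2\bigr)\sqrt\delta+(2\delta)^{2/3}.
\]
Let $\delta\to0$.
\end{proof}

\section{Projecting observables via product plans}\label{sec:proj}

The other half of the observable distance is governed by
\[
\eta_j:=\sup_{f\in\Sob(X_j)}\dist(f,\Sob(Y)),
\]
where the distance is taken in $L^2(\pi_j)$.

\begin{thm}\label{thm:down}
If $\vd{\pi_j}(Y,X_j)\to0$ and $\eta_j\to0$, then $\sup_n\vd{\pi_j^n}(X_j^n,Y^n)\to0$.
\end{thm}

We keep these two assumptions throughout the section; they pass to subsequences. Let $J_j\colon L^2(\pi_j)\to L^2(m)$ be the conditional expectation given $y$. The first lemma localizes the lower semicontinuity of the energy, by a cut-off argument of the kind familiar in $\Gamma$-convergence.

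\begin{lem}\label{lem:local}
Let $f_j$ be bounded Lipschitz functions on $X_j$ with $\sup_j\|\lip f_j\|<\infty$. Assume that $\|f_j-g\|\to0$ for some $g\in L^2(m)$, and that $J_j(\lip f_j)$ converges weakly to $\Gamma$ in $L^2(m)$. Then $g\in W^{1,2}(Y)$ and $|\nabla g|\le\Gamma$ a.e.
\end{lem}
\begin{proof}
Since $\eta_j\to0$ and $\cE$ is lower semicontinuous on $L^2(m)$, bounded Lipschitz functions $u_j$ on $X_j$ and $u\in L^2(m)$ satisfy
\begin{equation}\label{eq:lsc}
\|u_j-u\|\to0\quad\Longrightarrow\quad\cE(u)\le\liminf_j\|\lip u_j\|^2.
\end{equation}
In particular $g\in W^{1,2}(Y)$.

For $0<s<1$ put $\varphi:=P_sg$ and $b:=e^{-Ks}(P_s(|\nabla g|^2)+s)^{1/2}$. These functions are Lipschitz by (Y1), and $\lip\varphi\le b$ by (Y2). Lemma \ref{lem:lift} gives uniformly bounded and uniformly Lipschitz functions $U_j$ with $\|U_j-\varphi\|\to0$, such that $\lip U_j\le b+s$ outside a set of measure tending to zero.

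Let $\chi\colon Y\to[0,1]$ be Lipschitz, let $\chi_j$ be lifts of $\chi$, and let $0<\tau<1$. The functions $u_j:=(1-\tau\chi_j)U_j+\tau\chi_jf_j$ converge to $\varphi+\tau\chi(g-\varphi)$, and
\[
\lip u_j\le\bigl\{(1-\tau\chi_j)\lip U_j+\tau\chi_j\lip f_j\bigr\}+\Lip(\chi)|f_j-U_j|.
\]
The norm of the last term tends to $\Lip(\chi)\|g-\varphi\|$. Put $C:=\sup_j\|\lip f_j\|^2$. Expanding the square, we see that the squared norm of the expression in braces has upper limit at most
\[
\int(1-\tau\chi)^2(b+s)^2\,dm+2\tau\int\chi(b+s)\Gamma\,dm+C\tau^2.
\]
The exceptional sets do not contribute to the cross term, by the Cauchy--Schwarz inequality.

Apply \eqref{eq:lsc} and let $s\to0$. Then $\varphi\to g$ and $b\to|\nabla g|$ in $L^2(m)$, so
\[
\cE(g)\le\int(1-\tau\chi)^2|\nabla g|^2\,dm+2\tau\int\chi|\nabla g|\Gamma\,dm+C\tau^2.
\]
The terms of first order in $\tau$ give $\int\chi|\nabla g|^2\,dm\le\int\chi|\nabla g|\Gamma\,dm$. Since $\chi$ is arbitrary and $\Gamma\ge0$, the lemma follows.
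\end{proof}

Fix $0<\delta<1$, take $Q$ from Lemma \ref{lem:Q}, and let $A_j\colon L^2(m_{X_j})\to L^2(m)$ be the restriction of $QJ_j$. For each $y$, the functional $f\mapsto A_jf(y)$ is integration against a probability measure that is absolutely continuous with respect to $m_{X_j}$.

\begin{lem}\label{lem:BE}
For large $j$, every bounded Lipschitz function $f$ on $X_j$ satisfies
\begin{gather}
(\lip A_jf)^2\le(1+2\delta)^2A_j\bigl((\lip f)^2\bigr),\label{eq:BE}\\
\|f\|^2-\|A_jf\|^2\le4\delta^2\|\lip f\|^2.\label{eq:relP}
\end{gather}
\end{lem}
\begin{proof}
Suppose that \eqref{eq:BE} fails, along a subsequence, for $f_j$ at a point $y_j$. Normalize so that $f_j$ has mean zero and $\lip(A_jf_j)(y_j)=1$. Then $\|\lip f_j\|^2\le1/\min q$. We have $\eta_j\to0$, and the embedding $W^{1,2}(Y)\subset L^2(m)$ is compact. Passing to a subsequence, we may thus assume that $y_j\to y$ and that the assumptions of Lemma \ref{lem:local} hold. Then $A_jf_j\to Qg$ in a finite-dimensional space of Lipschitz functions. By \eqref{eq:Qgrad}, Lemma \ref{lem:local}, weak lower semicontinuity and Jensen's inequality,
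\begin{align*}
1=\lim_j\bigl(\lip(Qg)(y_j)\bigr)^2&\le(1+\delta)^2Q(\Gamma^2)(y)\\
&\le(1+\delta)^2\liminf_jA_j\bigl((\lip f_j)^2\bigr)(y_j)\le\frac{(1+\delta)^2}{(1+2\delta)^2}.
\end{align*}
This is a contradiction.

The expression $(\|u\|^2-\|QJ_ju\|^2)^{1/2}$ is a seminorm on $L^2(\pi_j)$ dominated by $\|u\|$. It is at most $\delta$ on $\Sob(Y)$ by \eqref{eq:Qclose}, hence at most $\delta+\eta_j$ on $\Sob(X_j)$. Homogeneity gives \eqref{eq:relP}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:down}]
Let $j$ be as in Lemma \ref{lem:BE}, and drop it from the notation. Let $F_0\in\Lo(X^n)$, and let $x^1,x^2,\dots$ be dense in $X^n$. Consider
\[
F(x):=\min\Bigl\{a_0,\ \min_{1\le l\le k}\bigl(a_l+(d(x,x^l)^2+k^{-2})^{1/2}\bigr)\Bigr\},
\]
where $a_0>k$ and $|a_l-F_0(x^l)|<1/k$. These functions converge to $F_0$ pointwise as $k\to\infty$. For almost every choice of the constants, the minimum is attained by only one of the $k+1$ terms at almost every $x$. Near such a point $F$ equals that term, so
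\begin{equation}\label{eq:partial}
\sum_i(\lip_iF)^2\le1\quad\text{a.e.}
\end{equation}
It is therefore enough to approximate a bounded Lipschitz function $F$ that satisfies \eqref{eq:partial}.

Put $\Phi:=J^{\otimes n}F$ and $G:=Q_n\Phi=A^{\otimes n}F$. Applying \eqref{eq:BE} to the slices of $F$ and using Jensen's inequality, we get $(\lip_iG)^2\le(1+2\delta)^2A^{\otimes n}((\lip_iF)^2)$. By \eqref{eq:poly} and \eqref{eq:partial}, $G$ is $(1+2\delta)$-Lipschitz. Using $Q_n^2\le Q_n$, and then \eqref{eq:subadd} and \eqref{eq:relP}, we obtain
\begin{align*}
\|F-G\|^2&=\|F\|^2-2\langle\Phi,Q_n\Phi\rangle+\|Q_n\Phi\|^2\\
&\le\|F\|^2-\|G\|^2=\bigl\langle F,(1-(A^*A)^{\otimes n})F\bigr\rangle\le4\delta^2.
\end{align*}
Shrink $G$ towards its mean by the factor $1+2\delta$. The result is $1$-Lipschitz, and it is within $2\delta+2\delta\lambda_1^{-1/2}$ of $F$ in $L^2(\pi^n)$. This bound does not depend on $n$, and $\delta$ is arbitrary.
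\end{proof}

\section{Spectral convergence via optimal plans}\label{sec:nec}

We now recover the Sobolev functions of $X_j$ from the powers, with no assumption on the form of the plans between them.

\begin{thm}\label{thm:nec}
If $\vd{\pi_j}(Y,X_j)\to0$ and $\sup_n\dconc(X_j^n,Y^n)\to0$, then $\eta_j\to0$.
\end{thm}

The key fact is that an approximate embedding of the observables of $Y^n$ into themselves is approximately onto for Sobolev functions, uniformly in $n$.

\begin{prop}\label{prop:rigid}
Let $Z_j$ and $Z_j'$ be two copies of $Y^{n_j}$, and let $\sigma_j$ be plans between them. If $\vd{\sigma_j}(Z_j,Z_j')\to0$, then $\dsob^{\sigma_j}(Z_j,Z_j')\to0$.
\end{prop}
\begin{proof}
Write $T:=T_{Z_j}$ and $T':=T_{Z_j'}$. These operators on $L^2(\sigma_j)$ have norm at most $1/\lambda_1$. By Proposition \ref{prop:limsup} and \eqref{eq:support}, $T\le T'+o(1)$. It suffices to prove that $\|T-T'\|\to0$, and we may assume that $Y$ is not a point.

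Let $\mu_1<\mu_2<\cdots$ be the distinct positive numbers that are finite sums of eigenvalues of $Y$, with repetitions allowed. They tend to infinity, do not depend on $j$, and include all positive eigenvalues of $Y^{n_j}$. Let $R_k$ and $R_k'$ be the orthogonal projections onto the spans of the eigenfunctions of $Z_j$ and $Z_j'$ with eigenvalues in $(0,\mu_k]$. They have the same finite rank. Put $R_0=R_0'=0$.

We prove by induction that $\|R_k-R_k'\|\to0$. Let $h$ be a unit vector in the range of $R_k-R_{k-1}$. The induction hypothesis gives $\|R_{k-1}'h\|=o(1)$. Hence, uniformly in $h$,
\[
\frac1{\mu_k}-o(1)\le\langle T'h,h\rangle\le o(1)+\frac1{\mu_k}-\Bigl(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Bigr)\|(1-R_k')h\|^2.
\]
Together with the induction hypothesis, this shows that $\|(1-R_k')R_k\|\to0$. For projections of equal finite rank, this norm equals $\|R_k-R_k'\|$, and the induction is finished.

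It follows that $\limsup_j\|T-T'\|\le2/\mu_{k+1}$ for every $k$.
\end{proof}

The next lemma follows the idea of \cite{GRS}.

\begin{lem}\label{lem:sum}
Let $f\in\Sob_0(X)$ have mean zero, and put $\xi_n(x):=n^{-1/2}\sum_{i=1}^nf(x_i)$. Then the Ky Fan distance from $\xi_n$ to $\Lo(X^n)$ tends to zero as $n\to\infty$.
\end{lem}
\begin{proof}
Fix $0<\delta<1$. Choose $r>0$ such that $a(x):=\Lip(f|_{B_r(x)})$ satisfies $\|a\|<1+\delta$. If $x,x'\in X^n$ are at distance $d\le2\delta^{-1/2}$, then at most $4/(\delta r^2)$ of their coordinates differ by $r$ or more. Thus
\[
\xi_n(x')-\xi_n(x)\le\Bigl(\frac1n\sum_ia(x_i)^2\Bigr)^{1/2}d+\frac{8\sup|f|}{\delta r^2\sqrt n}.
\]
By the law of large numbers, Lemma \ref{lem:ext} applies for large $n$. Since $\|\xi_n\|=\|f\|$ and $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Put $R:=\lambda_1^{-1/2}+1$. Take any $f_j\in\Sob_0(X_j)$ with mean zero and $\|f_j\|\le R$. By Lemma \ref{lem:sum} we can choose $n=n_j$ so large that $\xi_j:=n^{-1/2}\sum_if_j(x_i)$ is within Ky Fan distance $1/j$ of $\Lo(X_j^n)$. Since $f_j$ is bounded, we can also require $\int\xi_j^4\le3R^4+1$.

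Let $Z_j$ and $Z_j'$ be two copies of $Y^n$. Couple $X_j^n$ with $Z_j$ by $\pi_j^n$, and with $Z_j'$ by an optimal plan in \eqref{eq:nakajima}. Glue these two plans along $X_j^n$, and let $\sigma_j$ be the marginal on $Z_j\times Z_j'$. Theorem \ref{thm:up} and the triangle inequality for the Ky Fan metric give $\vd{\sigma_j}(Z_j,Z_j')\to0$.

Under the glued measure, $\xi_j$ is within Ky Fan distance $o(1)$ of $\Lo(Z_j')\subset\Sob(Z_j')$. By Proposition \ref{prop:rigid}, there are $G_j\in\Sob(Z_j)$ with
\[
\dkf^{\pi_j^n}(\xi_j,G_j)\to0.
\]
Both $\xi_j$ and $G_j-\int G_j$ are bounded in $L^2$, so the means $\int G_j$ are bounded. By (Y4) and the bound on the fourth moment, the functions $(\xi_j-G_j)^2$ are uniformly integrable. Hence $\|\xi_j-G_j\|\to0$ in $L^2(\pi_j^n)$.

The map $\iota u:=n^{-1/2}\sum_iu(x_i,y_i)$ embeds the mean-zero part of $L^2(\pi_j)$ isometrically into $L^2(\pi_j^n)$, and $\iota^*\xi_j=f_j$. Let $g_{j,i}$ be the function on $Y$ obtained from $G_j-\int G_j$ by integrating out all variables except the $i$-th. Then $g_j:=\iota^*G_j=n^{-1/2}\sum_ig_{j,i}$, and
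\[
\cE(g_j)\le\sum_i\cE(g_{j,i})\le\cE(G_j)\le1,\qquad\|f_j-g_j\|\le\|\xi_j-G_j\|\to0.
\]
So $\dist(f_j,\Sob(Y))\to0$.

In particular $\limsup_j\|f_j\|\le\lambda_1^{-1/2}<R$ for every choice of the $f_j$. Therefore, for large $j$, no mean-zero element of $\Sob_0(X_j)$ has norm $R$. By scaling, none has larger norm. The condition $\|f_j\|\le R$ was thus no restriction, and $\eta_j\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:limsup} with $n_j=1$, condition (c) is equivalent to $\eta_j\to0$. Hence (a) implies (c) by Theorem \ref{thm:nec}, and (c) implies (b) by Theorems \ref{thm:up} and \ref{thm:down}. Finally, (b) implies (a) by \eqref{eq:nakajima}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Convergence of eigenvalues}

\begin{proof}[Proof of Theorem \ref{thm:eigen}]
Each of (1) and (2) includes $\dconc(X_j,Y)\to0$. Take optimal plans $\pi_j$ in \eqref{eq:nakajima}. By Theorem \ref{thm:main}, we have to show that $\dsob^{\pi_j}(X_j,Y)\to0$ if and only if all eigenvalues converge. Under either condition $\lambda_1(X_j)$ is bounded away from zero for large $j$. So the operators $T_j:=T_{X_j}$ and $T:=T_Y$ on $L^2(\pi_j)$ are defined and uniformly bounded. By \eqref{eq:support}, the first condition is equivalent to $\|T_j-T\|\to0$. This implies the convergence of the max-min values $1/\lambda_k(X_j)$.

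Conversely, assume that the eigenvalues converge. Proposition \ref{prop:limsup} and \eqref{eq:support} give $T_j-T\ge-o(1)$. Fix $k$ and a unit vector $h\in L^2(\pi_j)$, and let $V$ be the span of $e_1,\dots,e_k,h$. The compression of $T_j$ to $V$ has trace at most $\sum_{i=1}^{k+1}1/\lambda_i(X_j)$. The compression of $T$ has trace at least $\sum_{i=1}^k1/\lambda_i$. Their difference therefore has trace at most $1/\lambda_{k+1}+o(1)$, and each of its at most $k+1$ eigenvalues is at least $-o(1)$. Thus
\[
-o(1)\le\langle(T_j-T)h,h\rangle\le1/\lambda_{k+1}+o(1),
\]
uniformly in $h$. Letting $j\to\infty$ and then $k\to\infty$, we get $\|T_j-T\|\to0$.
\end{proof}

The spectral condition does not follow even from box convergence.

\begin{ex}\label{ex:circle}
Let $Y=\R/2\pi\mathbb Z$ with its uniform measure $m$. Let $X_j$ be the same circle with the measure $(1+\frac12\sin jx)\,m$. The measures converge weakly, so $X_j\to Y$ in the box distance and in $\dconc$. Define $u_j$ by $u_j(0)=0$ and $u_j'=\frac{\sqrt3}2(1+\frac12\sin jx)^{-1}$. The test function $\cos u_j$ shows that
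\[
\limsup_j\lambda_1(X_j)\le\sqrt3/2<1=\lambda_1(Y).
\]
Applying Theorem \ref{thm:eigen} to subsequences, we get $\liminf_j\sup_n\dconc(X_j^n,Y^n)>0$.

Given $k$, multiply $X_j$ and $Y$ by the same sufficiently long circle. The first $k$ eigenvalues of the two products then coincide, because $\lambda_1(X_j)\ge1/3$. A later eigenvalue still fails to converge, so the powers still do not converge uniformly.
\end{ex}

\subsection{Equicontinuity of powers under a Ricci curvature bound}

\begin{cor}
Let $K\in\R$, $N<\infty$, $D<\infty$ and $\ep>0$. There is $\delta>0$ such that any two ${\rm RCD}(K,N)$ mm-spaces $X$ and $X'$ of diameter at most $D$ satisfy
\[
\dconc(X,X')<\delta\quad\Longrightarrow\quad\sup_{n\ge1}\dconc\bigl(X^n,(X')^n\bigr)<\ep.
\]
\end{cor}
\begin{proof}
Otherwise there are $X_j$ and $X_j'$ in this class with $\dconc(X_j,X_j')\to0$ for which the conclusion fails. The class is compact for measured Gromov--Hausdorff convergence, and the eigenvalues are continuous on it; see \cite{GMS}, and \cite{CC} for limits of manifolds. This convergence implies convergence in $\dconc$. Since $\dconc$ is nondegenerate, subsequences of $X_j$ and $X_j'$ converge to one and the same space $Y$ of the class. Theorem \ref{thm:eigen} applies to both, and the triangle inequality gives a contradiction.
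\end{proof}

\end{document}
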